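\documentclass[11pt,a4paper]{article}
\usepackage[top=3cm,bottom=3cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Zn}{\boldsymbol{Z}^{(n)}}
\newcommand{\mut}{\tilde{\mu}}
\newcommand{\dbeta}{\mathrm{Beta}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{An elementary derivation of the predictive and posterior laws\\ of product feature allocation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs-type feature models are distributions on binary matrices whose probabilities factorize over the columns. Ghilotti, Camerlenghi and Rigon determined their predictive law, the distributions of the numbers of observed and unseen features, and the posterior of the underlying random measure. We prove these four results for the whole class by one short argument. The predictive rule splits the model into a Markov chain, which counts the features, and independent P\'olya urns, one per feature. The multinomial theorem gives the generating function of the chain. Its coefficients are the laws of the numbers of features, and its value at the Laplace transforms of the urn limits is the Laplace functional of the unseen part of the posterior. The proof needs no Poisson or Palm calculus and no knowledge of the prior. The same generating function also yields the mixture representation of Battiston, Favaro, Roy and Teh, and the $\alpha$-diversity.
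\end{abstract}

\section{Introduction}

Feature allocation models describe data in which an individual may carry several attributes, such as the species present in a forest plot. The best known is the Indian buffet process (\textsc{ibp}) of \citet{GG06}, a limit of beta Bernoulli (\textsc{bb}) models. \citet{TJ07} identified its de Finetti measure, and \citet{TG09} added a power-law parameter. \citet{BPJ13} studied exchangeable feature probability functions (\textsc{efpf}s), and \citet{BFRT18} showed that those of product form are mixtures of \textsc{ibp}s or of \textsc{bb}s. The Bayesian theory of this \emph{Gibbs-type} class is due to \citet{GCR25}. Their main result is stated as four theorems, which give (i) the predictive law, (ii) the law of the number of features, (iii) the law of the number of unseen features in a further sample, and (iv) the posterior of the underlying random measure.

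The available proofs treat these statements separately. For (ii) and (iii), \citet{GCR25} sum over all vectors of feature counts and evaluate the sums by the Chu--Vandermonde identity and by beta integrals, according to the sign of a parameter $\alpha$. Statement (iv) is reached in three stages. The model is written as a mixture by the theorem of \citet{BFRT18}, whose proof uses Dynkin's boundary theory. The de Finetti measure of each component is then identified. Finally, that measure is updated, by conjugacy for the \textsc{bb} and by the posterior theorem of \citet{Jam17} for the \textsc{ibp}. The last stage can also be carried out by Poisson marking and thinning \citep[Theorem~3.1]{BWJ18}, which is the shortest argument we know for it, or by Palm calculus \citep{BCG25}. Both start from the prior, so they leave the first two stages in place.

In this paper, we prove (i)--(iv) directly from the product form. The proof of (i) is the usual ratio of \textsc{efpf}s. After rescaling the weights, these ratios telescope into a single generating function, equation~\eqref{eq:gf} below. Statements (ii) and (iii) are its coefficients, for all $\alpha$ at once, and (iv) follows by evaluating it and summing a geometric series. We never condition a point process, and the law of the prior comes out as the case of an empty sample. The mixture representation is needed only because its mixing variables appear in the statement of (iv), and we derive it from~\eqref{eq:gf} in a paragraph.

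Several ideas that we use are classical. Reading a random measure off the limiting frequencies of an urn scheme goes back to \citet{BM73}; see also \citet{Pit96}. For the \textsc{ibp} and its relatives this viewpoint is developed by \citet{BJP13} and \citet{Roy14}, which are the closest works in method. Grouping atoms by their time of first appearance, with the associated geometric series, is the size-biased construction of \citet{TJ07} and \citet{TG09}; see also \citet[Theorem~1.4]{Roy14}. \citet{BFRT18} observed that the number of features is a Markov chain and found its transitions by solving a recursion. Our proof of their mixture representation adapts the standard thinning argument for mixed Poisson and binomial processes \citep[Chapter~12]{Kal02}. What we add is the reduction of the whole theory to~\eqref{eq:gf}.

Section~\ref{sec:models} introduces the models. Section~\ref{sec:results} states the four theorems, numbered as in \citet{GCR25}, and Section~\ref{sec:discussion} discusses the scope of the argument. Complete proofs are in the supplementary material, which follows the references.

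\section{Feature allocation models}\label{sec:models}

\subsection{Basic notions}

Let $\X$ be a Polish space of labels and $P_0$ a diffuse probability measure on it. Individual $i\ge1$ displays a finite set of features, recorded as a counting measure $Z_i$ on $\X$. The sample $\Zn=(Z_1,\dots,Z_n)$ contains $K_n$ distinct features, with $K_0=0$. Thus $Y_i=K_i-K_{i-1}$ features first appear with individual $i$, and $K_m^{(n)}=K_{n+m}-K_n$ first appear in an additional sample of size $m$.

When $K_n=k$, list the features in uniformly random order as $X_1,\dots,X_k$, and put $A_{i,\ell}=Z_i(\{X_\ell\})$. The \emph{ordered feature allocation} $F_n$ is the $n\times k$ matrix $(A_{i,\ell})$. Its column sums $m_1,\dots,m_k$ are positive. As usual, we assume for every $n$ that, given $F_n$, the labels are i.i.d.\ with law $P_0$.

\subsection{Gibbs-type feature models}

Fix $\alpha<1$ and $\theta>-\alpha$, and let $(x)_j=x(x+1)\cdots(x+j-1)$. The model is of \emph{Gibbs type} if, for every $n\ge1$ and every binary $n\times k$ matrix $f_n$ with positive column sums $m_1,\dots,m_k$,
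\begin{equation}\label{eq:efpf}
\P(F_n=f_n)=V_{n,k}\prod_{\ell=1}^k(1-\alpha)_{m_\ell-1}(\theta+\alpha)_{n-m_\ell},
\end{equation}
for some weights $V_{n,k}\ge0$. We will work with
\begin{equation}\label{eq:notation}
d_i=\frac{(\theta+\alpha)_{i-1}}{(\theta+1)_{i-1}},\qquad g_n=\sum_{i=1}^n d_i,\qquad v_{n,k}=k!\,\{(\theta+1)_{n-1}\}^k\,V_{n,k}.
\end{equation}
The conventions $g_0=0$ and $v_{0,0}=1$ cover the empty sample. The next result expresses the weights as averages of those of \textsc{ibp}s or of \textsc{bb}s. It is reproved in Section~\ref{sec:proof_mix}.

\begin{proposition}[\citealp{BFRT18}]\label{prop:mix}
Under~\eqref{eq:efpf} there is a random variable $\gamma\in[0,\infty)$ if $\alpha\in[0,1)$, or $N\in\{0,1,\dots\}$ if $\alpha<0$, such that for all $n\ge1$ and $k\ge0$, respectively,
\[
V_{n,k}=\E\left[\frac1{k!}\left\{\frac{\gamma}{(\theta+1)_{n-1}}\right\}^k e^{-\gamma g_n}\right],
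\qquad
V_{n,k}=\E\left[\binom Nk\left\{\frac{-\alpha}{(\theta+\alpha)_n}\right\}^k\left\{\frac{(\theta+\alpha)_n}{(\theta)_n}\right\}^N\right].
\]
\end{proposition}

The bracketed expressions are proportional to the likelihoods of $\gamma$ and $N$. By Bayes' rule, their posterior laws are therefore those of $\gamma'$ and $N'+k$, where
\begin{equation}\label{eq:bayes}
\P(\gamma'\in\D x)\propto x^ke^{-xg_n}\,\P(\gamma\in\D x),\qquad
\P(N'+k=j)\propto\binom jk\left\{\frac{(\theta+\alpha)_n}{(\theta)_n}\right\}^j\P(N=j).
\end{equation}

\subsection{Hierarchical form and random measures}

Let $\mut=\sum_j\tilde q_j\delta_{\tilde X_j}$ be a finite random measure with distinct atoms and weights in $(0,1]$. A Bernoulli process $\textsc{bp}(\mut)$ displays each $\tilde X_j$ independently with probability $\tilde q_j$. The hierarchical form of a feature model is
\begin{equation}\label{eq:hier}
Z_i\mid\mut\overset{\text{iid}}{\sim}\textsc{bp}(\mut),\qquad i\ge1.
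\end{equation}
Write $\mut(f)=\int f\,\D\mut$. The law of a random measure is determined by its Laplace functional on bounded measurable $f\ge0$. The completely random measure $\textsc{crm}(\nu;P_0)$ is the one whose Laplace functional is $\exp\{-\iint(1-e^{-sf(x)})\,\nu(\D s)P_0(\D x)\}$.

For every $\alpha<1$, define on $(0,1)$
\[
\rho(\D s)=\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)\Gamma(\theta+\alpha)}\,s^{-\alpha-1}(1-s)^{\theta+\alpha-1}\,\D s,
\qquad \beta_i=\dbeta(1-\alpha,\theta+\alpha+i-1).
\]
Comparing densities, and then summing a geometric series, gives
\begin{equation}\label{eq:geom}
d_i\,\beta_i(\D s)=s(1-s)^{i-1}\rho(\D s),\qquad \sum_{i>n}d_i\,\beta_i(\D s)=(1-s)^n\rho(\D s).
\end{equation}
Taking total masses shows that $g_\infty=\sum_i d_i$ is infinite if $\alpha\ge0$. If $\alpha<0$, then $(1-s)^n\rho(\D s)$ is the $\dbeta(-\alpha,\theta+\alpha+n)$ law multiplied by
\begin{equation}\label{eq:tail}
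g_\infty-g_n=-\frac\theta\alpha\,\frac{(\theta+\alpha)_n}{(\theta)_n},\qquad n\ge0.
\end{equation}

\section{Prediction and posterior inference for Gibbs-type feature models}\label{sec:results}

Throughout, we condition on a sample $\Zn$ with features $X_1,\dots,X_k$ and counts $m_1,\dots,m_k$. We may assume $V_{n,k}>0$, since this holds almost surely.

\subsection{The predictive rule}

We start with the law of the next individual, on which everything else rests.

\begin{theorem}[Predictive law]\label{thm:pred}
Assume~\eqref{eq:efpf} and let $p_\ell=(m_\ell-\alpha)/(\theta+n)$. For $y\ge0$ and $a_1,\dots,a_k\in\{0,1\}$,
\begin{multline*}
\P(Y_{n+1}=y,\,A_{n+1,1}=a_1,\dots,A_{n+1,k}=a_k\mid\Zn)\\
=\binom{k+y}{k}\frac{V_{n+1,k+y}}{V_{n,k}}\{(\theta+\alpha)_n\}^y(\theta+n)^k\prod_{\ell=1}^kp_\ell^{a_\ell}(1-p_\ell)^{1-a_\ell}.
\end{multline*}
\end{theorem}

The rule has two parts which do not interact. New features arrive according to a law that depends only on $n$ and $k$. A feature that has arrived is displayed again according to its own past, as in a two-colour P\'olya urn.

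\subsection{The numbers of observed and unseen features}

To count features we may thus ignore the urns. Iterating the arrival rule gives, for $n\ge0$, $m\ge1$ and $z_i\in[0,1]$,
\begin{equation}\label{eq:gf}
\E\left[\prod_{i=n+1}^{n+m}z_i^{Y_i}\,\middle|\,\Zn\right]
=\sum_{y\ge0}\frac{v_{n+m,k+y}}{v_{n,k}}\,\frac1{y!}\left(\sum_{i=n+1}^{n+m}d_iz_i\right)^y .
\end{equation}
The next two theorems are the case in which all the $z_i$ are equal.

\begin{theorem}[Number of observed features]\label{thm:Kn}
Under~\eqref{eq:efpf}, for every $k\ge0$,
\[
\P(K_n=k)=V_{n,k}\{(\theta+1)_{n-1}\,g_n\}^k .
\]
When $\alpha<0$, the quantity in braces equals $\{(\theta+\alpha)_n-(\theta)_n\}/\alpha$.
\end{theorem}

\begin{theorem}[Number of unseen features]\label{thm:Kmn}
Under~\eqref{eq:efpf}, for every $m\ge1$ and $y\ge0$,
\[
\P(K_m^{(n)}=y\mid\Zn)=\binom{k+y}{k}\frac{V_{n+m,k+y}}{V_{n,k}}\{(\theta+n)_m\}^{k+y}\,c_{n,m}^y,
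\]
where $c_{n,m}=(\theta+1)_{n-1}(g_{n+m}-g_n)$. When $\alpha<0$,
\[
c_{n,m}=\frac{(\theta+\alpha)_n}{\alpha}\left\{\frac{(\theta+\alpha+n)_m}{(\theta+n)_m}-1\right\}.
\]
\end{theorem}

\subsection{The posterior of the random measure}

The weights of $\mut$ are the limiting frequencies of the urns. A feature that first appears with individual $i$ has a limiting frequency with law $\beta_i$, and~\eqref{eq:geom} adds up these laws over $i>n$. This leads to the posterior.

\begin{theorem}[Posterior law of $\mut$]\label{thm:post}
Assume~\eqref{eq:efpf} and~\eqref{eq:hier}. Given $\Zn$, the measure $\mut$ has the law of
\[
\sum_{\ell=1}^kq_\ell\,\delta_{X_\ell}+\mut',\qquad q_\ell\sim\dbeta(m_\ell-\alpha,\theta+\alpha+n-m_\ell),
\]
with $q_1,\dots,q_k,\mut'$ independent. In terms of $N'$ and $\gamma'$ from~\eqref{eq:bayes}, the law of $\mut'$ is as follows.
\begin{itemize}
\item[(i)] For $\alpha<0$, it is the law of $\sum_{j=1}^{N'}q_j'\delta_{X_j'}$, where $N'$, the $q_j'\sim\dbeta(-\alpha,\theta+\alpha+n)$ and the $X_j'\sim P_0$ are all independent.
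\item[(ii)] For $\alpha\in[0,1)$, we have $\mut'\mid\gamma'\sim\textup{\textsc{crm}}(\rho';P_0)$, where $\rho'(\D s)=\gamma'(1-s)^n\rho(\D s)$.
\end{itemize}
\end{theorem}

The proof is also valid for $n=0$. It then shows that the prior of $\mut$ must be a mixture of finite sums with beta weights, or of stable-beta processes $\textsc{crm}(\gamma\rho;P_0)$. These are the priors from which \citet{GCR25} start. The familiar converse, that they generate~\eqref{eq:efpf}, is not used in our proofs and is recalled in Section~\ref{sec:priors}.

\subsection{Growth rates and $\alpha$-diversity}

The asymptotic statements of \citet[Propositions~2 and~3]{GCR25} follow from the same calculation. The prior version is the case $n=0$.

\begin{proposition}[$\alpha$-diversity]\label{prop:div}
Assume~\eqref{eq:efpf} and fix $n\ge0$. Given $\Zn$, the following limits hold in distribution as $m\to\infty$, for $\alpha<0$, $\alpha=0$ and $\alpha\in(0,1)$ respectively:
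\[
K_{n+m}\to N'+k,\qquad \frac{K_{n+m}}{\log m}\to\theta\gamma',\qquad \frac{K_{n+m}}{m^\alpha}\to\frac{\Gamma(\theta+1)}{\alpha\Gamma(\theta+\alpha)}\,\gamma'.
\]
\end{proposition}

\section{Discussion}\label{sec:discussion}

The simplification comes from classifying features by their time of first appearance instead of by their counts. The subsequent history of a feature then sums to one and drops out, which removes the Chu--Vandermonde and beta-integral computations. The same classification writes the unseen part of $\mut$ as a series of finite sums, so the only conjugacy needed is that of a single beta variable.

The argument relies on the product form. It does not replace the theorems of \citet{Jam17}, \citet{BWJ18} and \citet{BCG25}, which cover other priors and likelihoods, and for one given completely random prior the thinning proof is comparably short. The gain concerns the Gibbs-type class as a whole: the route from~\eqref{eq:efpf} to all four theorems now passes through one elementary identity and quotes no theorem about feature models or Poisson processes.

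\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\begin{center}\LARGE Supplementary material\end{center}

\section*{Contents of the supplement}

Section~\ref{sec:proofs} proves Theorems~\ref{thm:pred}--\ref{thm:post}. Section~\ref{sec:further} proves the two propositions and checks that the usual priors satisfy~\eqref{eq:efpf}. The proof of Proposition~\ref{prop:mix} does not use Theorem~\ref{thm:post}.

\section{Proofs of the theorems of Section~\ref{sec:results}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:pred}}

This is the standard ratio argument, as in \citet{BJP13} and \citet{GCR25}. A uniformly random order on the features of $\boldsymbol Z^{(n+1)}$ induces one on those of $\Zn$. We may therefore obtain $F_n$ from $F_{n+1}$ by deleting the last row and then the null columns. Given $F_{n+1}$ all labels are i.i.d., so the old labels carry no further information, and the new ones are fresh draws from $P_0$.

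There are $\binom{k+y}k$ matrices extending $F_n$ with the prescribed $y,a_1,\dots,a_k$, one for each placement of the new columns. In passing from $F_n$ to any of them, \eqref{eq:efpf} is multiplied by $V_{n+1,k+y}/V_{n,k}$ and by one factor per column. A new column contributes $(\theta+\alpha)_n$. Old column $\ell$ contributes $m_\ell-\alpha=(\theta+n)p_\ell$ if $a_\ell=1$, and $\theta+\alpha+n-m_\ell=(\theta+n)(1-p_\ell)$ if $a_\ell=0$. \qed

\subsection{Proof of equation~\eqref{eq:gf} and Theorems~\ref{thm:Kn}--\ref{thm:Kmn}}

In the notation~\eqref{eq:notation}, Theorem~\ref{thm:pred} gives
\begin{equation}\label{eq:step}
\P(Y_{n+1}=y\mid\Zn)=\frac{v_{n+1,k+y}}{v_{n,k}}\,\frac{d_{n+1}^y}{y!}.
\end{equation}
This also holds for $n=0$, where it reads $\P(Y_1=y)=V_{1,y}$. Over $m$ steps the ratios telescope: with $y=y_{n+1}+\dots+y_{n+m}$,
\[
\P(Y_{n+1}=y_{n+1},\dots,Y_{n+m}=y_{n+m}\mid\Zn)=\frac{v_{n+m,k+y}}{v_{n,k}}\prod_{i=n+1}^{n+m}\frac{d_i^{y_i}}{y_i!}.
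\]
(If the path meets a state with $v_{i,j}=0$, both sides vanish, because $v_{n+m,k+y}>0$ would force $\P(K_i=j)>0$ by~\eqref{eq:efpf}.) Multiply by $\prod_iz_i^{y_i}$ and sum. The multinomial theorem gives~\eqref{eq:gf}.

Setting every $z_i$ equal to $z$ and taking the coefficient of $z^y$, we find
\begin{equation}\label{eq:count}
\P(K_m^{(n)}=y\mid\Zn)=\frac{v_{n+m,k+y}}{v_{n,k}}\,\frac{(g_{n+m}-g_n)^y}{y!},
\qquad
\P(K_m=y)=v_{m,y}\,\frac{g_m^y}{y!},
\end{equation}
the second formula being the case $n=0$ of the first. These are Theorems~\ref{thm:Kmn} and~\ref{thm:Kn}, since $(\theta+1)_{n+m-1}=(\theta+1)_{n-1}(\theta+n)_m$. The expressions for $\alpha<0$ follow on substituting~\eqref{eq:tail} and $\theta\,(\theta+1)_{n-1}=(\theta)_n$. \qed

\subsection{Proof of Theorem~\ref{thm:post}}

\textbf{Step 1: the urns.} Fix $\Zn$. Take a sequence $(Y_i)_{i>n}$ evolving by~\eqref{eq:step}. Independently of it and of each other, take $q_1,\dots,q_k$ as in the statement, and $q_{ij}\sim\beta_i$, $X_{ij}\sim P_0$ for $i>n$, $j\ge1$. Give weight $q_\ell$ to $X_\ell$ and weight $q_{ij}$ to $X_{ij}$. Let individual $i>n$ display the new features $X_{i1},\dots,X_{iY_i}$, and display each earlier feature independently with probability equal to its weight.

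In this construction, given the first $i$ individuals, the weights of the features seen so far are independent of each other and of later arrivals. The weight of a feature displayed $r$ times has law
\[
\dbeta(r-\alpha,\theta+\alpha+i-r).
\]
Indeed, this is its law at the start, when $(i,r)$ is $(n,m_\ell)$ or $(i,1)$, and each further individual preserves the statement by beta--Bernoulli conjugacy. The mean of this law is $(r-\alpha)/(\theta+i)$. Hence the construction obeys the rule of Theorem~\ref{thm:pred} at every step, and so it has the conditional law of $(Z_i)_{i>n}$ given $\Zn$.

By~\eqref{eq:hier} and the strong law of large numbers, $\mut$ is almost surely the measure that gives each feature ever displayed its limiting relative frequency. In the construction these frequencies are the weights, again by the strong law. Therefore, given $\Zn$,
\begin{equation}\label{eq:series}
\mut\overset{\rm d}{=}\sum_{\ell=1}^kq_\ell\,\delta_{X_\ell}+\mut',\qquad \mut'=\sum_{i>n}\sum_{j=1}^{Y_i}q_{ij}\,\delta_{X_{ij}},
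\end{equation}
with the asserted independence. It remains to recognize $\mut'$.

\medskip\noindent
\textbf{Step 2: the Laplace functional.} For bounded measurable $f\ge0$, put $z_i=\E\,e^{-q_{i1}f(X_{i1})}$. By~\eqref{eq:series}, $\E\,e^{-\mut'(f)}=\E\prod_{i>n}z_i^{Y_i}$, which is the limit of~\eqref{eq:gf} as $m\to\infty$. Moreover, by~\eqref{eq:geom},
\[
t_m:=\sum_{i=n+1}^{n+m}d_i(1-z_i)\ \uparrow\ t:=\iint\bigl(1-e^{-sf(x)}\bigr)(1-s)^n\rho(\D s)P_0(\D x).
\]
In view of~\eqref{eq:notation} and~\eqref{eq:tail}, Proposition~\ref{prop:mix} says exactly that $v_{n,k}=\phi_k(g_n)$, where
\begin{equation}\label{eq:phi}
\phi_k(x)=\E\bigl[\gamma^ke^{-\gamma x}\bigr]\quad(\alpha\ge0),\qquad
\phi_k(x)=\E\left[\frac{N!}{(N-k)!}\,\frac{(g_\infty-x)^{N-k}}{g_\infty^N};\,N\ge k\right]\quad(\alpha<0).
\end{equation}
The exponential series, or the binomial theorem, gives $\sum_y\phi_{k+y}(x)u^y/y!=\phi_k(x-u)$ for $0\le u\le x<g_\infty$, all terms being nonnegative. Apply this with $x=g_{n+m}$ and $u=g_{n+m}-g_n-t_m$. Then~\eqref{eq:gf} becomes, for any $z_i\in[0,1]$,
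\begin{equation}\label{eq:closed}
\E\left[\prod_{i=n+1}^{n+m}z_i^{Y_i}\,\middle|\,\Zn\right]=\frac{\phi_k(g_n+t_m)}{\phi_k(g_n)}=
\begin{cases}
\E\bigl[e^{-\gamma't_m}\bigr],&\alpha\ge0,\\[3pt]
\E\bigl[\{1-t_m/(g_\infty-g_n)\}^{N'}\bigr],&\alpha<0,
\end{cases}
\end{equation}
where the last equality is the definition~\eqref{eq:bayes}. Let $m\to\infty$ and use bounded convergence. For $\alpha\ge0$ the limit $\E\,e^{-\gamma't}$ is, by definition, the Laplace functional of the measure in (ii). For $\alpha<0$, the sentence containing~\eqref{eq:tail} gives $1-t/(g_\infty-g_n)=\E\,e^{-q_1'f(X_1')}$, so the limit is the Laplace functional of the measure in (i). \qed

\section{Proofs of the propositions and further details}\label{sec:further}

\subsection{Proof of Proposition~\ref{prop:mix}}\label{sec:proof_mix}

Let $m>n\ge1$, $z\in[0,1)$ and $u=(1-z)g_n$. Apply~\eqref{eq:gf} to the first $m$ individuals, starting from the empty sample, with $z_i=z$ for $i\le n$ and $z_i=1$ for $i>n$. By~\eqref{eq:count},
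\[
\E\bigl[z^{K_n}\bigr]=\sum_{y\ge0}v_{m,y}\frac{(g_m-u)^y}{y!}=\E\bigl[(1-u/g_m)^{K_m}\bigr].
\]
Now let $m\to\infty$. If $\alpha<0$, then $g_m\uparrow g_\infty<\infty$ and $K_m$ increases to some $N\le\infty$, so $\E[z^{K_n}]=\E[(1-u/g_\infty)^N]$. If $\alpha\ge0$, then $g_m\to\infty$. Choose once and for all a subsequence along which $K_m/g_m$ converges in law, on the compact space $[0,\infty]$, to some $\gamma$. Since $(1-u/g_m)^{g_mx}\to e^{-ux}$ uniformly in $x\in[0,\infty]$, we get $\E[z^{K_n}]=\E[e^{-\gamma u}]$.

In either case, letting $z\uparrow1$ shows that the limit variable is almost surely finite. Thus $K_n$ is a mixture of $\mathrm{Binomial}(N,g_n/g_\infty)$ laws or of $\mathrm{Poisson}(\gamma g_n)$ laws. Equating these probabilities with $v_{n,k}g_n^k/k!$ gives $v_{n,k}=\phi_k(g_n)$, with $\phi_k$ as in~\eqref{eq:phi}. This is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:div}}

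Take every $z_i$ equal to $z$ in~\eqref{eq:closed}, so that $t_m=(1-z)(g_{n+m}-g_n)$. For $\alpha<0$ the right side tends to $\E[z^{N'}]$, whence $K_m^{(n)}\to N'$ in law. For $\alpha\ge0$ we have $g_m\to\infty$, and $g_{n+m}/g_m\to1$ because $d_i\le1$. With $z=e^{-u/g_m}$ and $u\ge0$ we get $t_m\to u$, whence $K_m^{(n)}/g_m\to\gamma'$ in law. Finally, $d_i\sim i^{\alpha-1}\Gamma(\theta+1)/\Gamma(\theta+\alpha)$. So $g_m\sim\theta\log m$ for $\alpha=0$, and $g_m\sim m^\alpha\Gamma(\theta+1)/\{\alpha\Gamma(\theta+\alpha)\}$ for $\alpha>0$. \qed

\subsection{The usual priors satisfy~\eqref{eq:efpf}}\label{sec:priors}

This known fact is not used above. We include it to confirm, without any posterior calculation, that Theorem~\ref{thm:post} applies when the model is specified through its prior. For a non-null column $b\in\{0,1\}^n$ with $r$ ones, let
\[
w(b)=\int s^r(1-s)^{n-r}\rho(\D s)=\frac{(1-\alpha)_{r-1}(\theta+\alpha)_{n-r}}{(\theta+1)_{n-1}}.
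\]
These numbers sum to $\int\{1-(1-s)^n\}\rho(\D s)=g_n$, by~\eqref{eq:geom}.

If $\mut$ has $N$ atoms, with independent $\dbeta(-\alpha,\theta+\alpha)$ weights and $P_0$ labels, its $N$ columns are i.i.d.\ and each equals $b$ with probability $w(b)/g_\infty$. If $\mut\sim\textsc{crm}(\gamma\rho;P_0)$, recall that independently marking the points of a Poisson process gives a Poisson process \citep[Section~5.2]{Kin93}. The pairs of a label and a non-null column then form a Poisson process with intensity $\gamma P_0\otimes w$. In the two cases, $\P\{F_n=(b_1,\dots,b_k)\}$ equals
\[
\binom Nk\left(1-\frac{g_n}{g_\infty}\right)^{N-k}\prod_{\ell=1}^k\frac{w(b_\ell)}{g_\infty}
\qquad\text{and}\qquad
\frac{\gamma^ke^{-\gamma g_n}}{k!}\prod_{\ell=1}^kw(b_\ell),
\]
and the labels are i.i.d.\ from $P_0$ given $F_n$. Averaging over $N$ or $\gamma$ gives~\eqref{eq:efpf} with the weights of Proposition~\ref{prop:mix}.

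\end{document}
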